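\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Extended HJB Equation for Mean-Variance Stopping:\\ Short Proofs by a Semilinear Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the existence and verification theorems of Dong and Zheng for entropy-regularized mean-variance stopping. A change of unknown removes the gradient term from their extended Hamilton-Jacobi-Bellman (HJB) system, so Picard iteration in the supremum norm applies. We work with a uniformly elliptic diffusion and with data that are continuous, and Lipschitz in space. When the data are bounded, we obtain a unique bounded classical solution on every finite horizon, where the original result needs a small one. The verification theorem follows from a pathwise linear differential equation. Given a sufficiently regular solution of the limiting variational system, we also derive the equilibrium conditions for the unregularized problem, treating the free boundary in dimension one without local time. Existence is proved for any non-negative coefficient of the gradient term. The equilibrium results require this coefficient to be half of the one originally printed.
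\end{abstract}

\section{Introduction}

Let $X$ be a diffusion, $f$ a reward function and $\gamma\ge0$ a risk aversion coefficient. In the mean-variance (MV) stopping problem, a stopping time $\tau$ is judged by
\begin{equation}\label{MV}
J(t,x;\tau)=\E_{t,x}[f(X_\tau)]-\frac\gamma2\Var_{t,x}[f(X_\tau)].
\end{equation}
Because of the variance, a rule that is best today need not be best later. Following Strotz \cite{Strotz}, one therefore looks for an equilibrium among the successive selves of the decision maker.

Bj\"ork et al.\ \cite{BKM} describe such equilibria through extended HJB systems. Christensen and Lindensj\"o \cite{CL} introduce mixed stopping strategies given by Cox intensities and characterize equilibria for one-dimensional diffusions. Dong \cite{Dong} regularizes the classical stopping problem by an entropy of the intensity. The closest work to ours is that of Dong and Zheng \cite{DZ}, who apply this regularization to \eqref{MV}. Their main result is that the resulting extended HJB system has a classical solution for bounded data and a small horizon, and that its solutions give equilibria \cite[Theorems 3.2 and 3.1]{DZ}. They also verify equilibrium conditions for the formal limit of vanishing regularization \cite[Theorems 4.1 and 4.2]{DZ}. More recently, Wang et al.\ \cite{WYZZ} use vanishing entropy for control problems with non-exponential discounting, and Luo and Yu \cite{LY} study the convergence of a different penalization of time-inconsistent stopping. We know of no other proof of the theorems of \cite{DZ}.

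In this paper we reprove these four theorems and keep their numbers. The existence proof in \cite{DZ} is a contraction in $C([0,T];C^1)$. Each iterate requires the solution of a nonlinear parabolic equation, and gradients are controlled by the Bismut-Elworthy-Li formula. Our observation is that, in terms of the mean $g$ and of $h=V-\kappa g^2$, where $V$ is the value and $\kappa$ is the coefficient of the gradient term, the nonlinearity contains no derivatives. After a truncation, the system is a textbook Lipschitz equation. Two applications of the maximum principle remove the truncation on any horizon (Theorem \ref{thm_exist}). The function $h$ is itself familiar. It appears in \cite{CL}, and \cite{DZ} uses it for verification, though not for existence.

The equilibrium conditions can be shortened too. For the regularized problem we compare two intensities path by path, which needs no smoothness of the value function (Theorem \ref{thm_ver}). For the original problem we compute one mean and one variance at the exit from a small cylinder (Theorems \ref{thm_int} and \ref{thm_bdry}). At the free boundary, in dimension one, the exit side is asymptotically a fair coin toss. This fact replaces the It\^o-Tanaka formula and the local time estimates of \cite{DZ}.

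Two points about the statements should be made at the outset. First, the systems in \cite{DZ} are printed with $\kappa=\gamma$, whereas the criterion \eqref{MV} leads to $\kappa=\gamma/2$. With the printed value the verification theorem is false (Subsection \ref{sub_coef}). We prove existence for every $\kappa\ge0$, which includes the printed system, and the equilibrium results for $\kappa=\gamma/2$. Second, we take the ``only if'' part of the verification theorem to concern the value pair generated by the strategy under test, as the proof in \cite{DZ} does. Its stronger reading, that the equilibrium is unique, is proved here for bounded data only (Subsection \ref{sub_uniq}).

Section 2 sets up the problem. Section 3 treats the regularized problem and Section 4 the original one. Section 5 discusses the two points above, and Section 6 concludes. The Appendix proves a standard lemma on Lipschitz semilinear systems. The only PDE result that we quote is the Schauder solvability of a linear equation.

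\section{Mean Variance Stopping and its Regularization}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\{\mathcal F_s\}$, and let the $\R^d$-valued state solve
$$
dX_s=b(s,X_s)ds+\sigma(s,X_s)dW_s,\qquad s\le T.
$$
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $b,\sigma,f$ are continuous, and Lipschitz in $x$ uniformly in $t$. Moreover, $\sigma\sigma^T\ge cI$ for some $c>0$.
\end{assumption}

This is Assumption 2.1 of \cite{DZ}, with the continuity in $t$, which is tacit in their use of classical solutions, made explicit. We use the standard facts that $\sup_s|X^{t,x}_s|$ has all moments, of polynomial growth in $x$, that $X^{t,x}$ is continuous in $(t,x)$ in $L^2$, and that for some $C_0\ge1$
\begin{equation}\label{flow}
\E|X^{t,x}_s-X^{t,y}_s|\le C_0|x-y|.
\end{equation}
Put $\mathcal L\varphi=\frac12\operatorname{tr}(\sigma\sigma^T\partial_{xx}\varphi)+b\cdot\partial_x\varphi$ and $\A=\partial_t+\mathcal L$. Then
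\begin{equation}\label{square}
\A(\varphi^2)=2\varphi\A\varphi+|\sigma^T\partial_x\varphi|^2 .
\end{equation}
The It\^o integrand $\sigma^T\partial_x\varphi$ is written $\sigma\partial_x\varphi$ in \cite{DZ}. A \emph{classical} solution is continuous on $[0,T]\times\R^d$ and $C^{1,2}$ on $[0,T)\times\R^d$. Whenever we take expectations in It\^o's formula, we first stop inside compact subsets of the region of smoothness and then use dominated convergence.

A \emph{strategy} is a continuous function $\pi\ge0$ on $[0,T]\times\R^d$ of polynomial growth. It prescribes stopping at rate $\pi_s=\pi(s,X_s)$, and at time $T$ at the latest. Fix $\lambda>0$, let $H(v)=v-v\log v$ with $H(0)=0$, and define the $\R^2$-valued rewards
$$
\psi=\Big(f,\ f-\frac\gamma2f^2\Big),\qquad r(x,v)=v\psi(x)+\big(0,\lambda H(v)\big).
$$
Along a path of $X$, the payoff collected from time $s$ on is
\begin{equation}\label{R}
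R_s=\int_s^Te^{-\int_s^q\pi}\,r(X_q,\pi_q)\,dq+e^{-\int_s^T\pi}\,\psi(X_T).
\end{equation}
The regularized criterion of \cite{DZ} is
$$
J^\lambda(t,x;\pi)=V^\pi(t,x):=\Big(h^\pi+\frac\gamma2(g^\pi)^2\Big)(t,x),\qquad (g^\pi,h^\pi)(t,x):=\E_{t,x}[R_t].
$$
The same formulas define $J^\lambda$ for the intensity $\pi^{\eps,v}$ that equals $v$ on $[t,t+\eps]$ and $\pi$ afterwards.

\begin{definition}
A strategy $\pi$ is an equilibrium if, for all $t<T$, $x\in\R^d$ and $v>0$,
$$
\liminf_{\eps\downarrow0}\frac{J^\lambda(t,x;\pi)-J^\lambda(t,x;\pi^{\eps,v})}{\eps}\ge0 .
$$
\end{definition}

For a pair $(V,g)$ we write
$$
D=D[V,g]:=V+\frac\gamma2(f-g)^2-f .
$$
Expanding the square shows that
\begin{equation}\label{alg}
\Big(f-\frac\gamma2f^2-h\Big)+\gamma g(f-g)=-D\qquad\text{when }V=h+\frac\gamma2g^2 .
\end{equation}

\section{Extended HJB Equation for Regularized Problem}

For $\kappa\ge0$, consider the system
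\begin{equation}\label{HJB}
\left\{
\begin{aligned}
&\A V+\lambda e^{-D/\lambda}-\kappa|\sigma^T\partial_xg|^2=0,&&V(T,\cdot)=f,\\
&\A g+e^{-D/\lambda}(f-g)=0,&&g(T,\cdot)=f.
\end{aligned}
\right.
\end{equation}
Set $h=V-\kappa g^2$ and $u=(g,h)$. By \eqref{square} the gradient term cancels, and \eqref{HJB} is equivalent to
\begin{equation}\label{semi}
\A u+e^{-D/\lambda}\big(f-g,\ \lambda+2\kappa g(g-f)\big)=0,\qquad u(T,\cdot)=(f,\ f-\kappa f^2).
\end{equation}
We begin with verification.

\begin{theorem}\label{thm_ver}
\begin{enumerate}
\item[(i)] A strategy $\pi$ is an equilibrium if and only if $\pi=\exp(-D[V^\pi,g^\pi]/\lambda)$ on $[0,T)\times\R^d$.
\item[(ii)] Let $(V,g)$ be a classical solution of \eqref{HJB} with $\kappa=\gamma/2$, and put $\pi^*=\exp(-D[V,g]/\lambda)$. If $V,g,\pi^*$ have polynomial growth, then $(V,g)=(V^{\pi^*},g^{\pi^*})$ and $\pi^*$ is an equilibrium.
\end{enumerate}
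\end{theorem}

\begin{proof}
(i) By \eqref{R}, each path of $R$ solves $\dot R_s=\pi_sR_s-r(X_s,\pi_s)$. On $[t,t+\eps]$, the payoff $R^\eps$ of $\pi^{\eps,v}$ solves the same equation with $v$ in place of $\pi_s$, and $R^\eps_{t+\eps}=R_{t+\eps}$. Solving for the difference gives
$$
R^\eps_t-R_t=\int_t^{t+\eps}e^{-v(s-t)}\big\{r(X_s,v)-r(X_s,\pi_s)-(v-\pi_s)R_s\big\}ds .
$$
The integrand is continuous in $s$ and bounded by a polynomial in $\sup_s|X_s|$. Hence, with all functions evaluated at $(t,x)$,
$$
\lim_{\eps\downarrow0}\frac{\E_{t,x}[R^\eps_t-R_t]}{\eps}=(v-\pi)\big(\psi-(g^\pi,h^\pi)\big)+\big(0,\ \lambda H(v)-\lambda H(\pi)\big).
$$
The chain rule for $(g,h)\mapsto h+\frac\gamma2g^2$ and \eqref{alg} yield
$$
\lim_{\eps\downarrow0}\frac{J^\lambda(t,x;\pi^{\eps,v})-J^\lambda(t,x;\pi)}{\eps}=\Phi(v)-\Phi(\pi),\qquad \Phi(v):=\lambda H(v)-vD[V^\pi,g^\pi].
$$
Since $H'(v)=-\log v$, the only maximizer of $\Phi$ on $[0,\infty)$ is $\exp(-D[V^\pi,g^\pi]/\lambda)$. This proves (i).

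(ii) If $\pi=e^{-D/\lambda}$, then $\lambda H(\pi)=\pi(\lambda+D)$, and \eqref{alg} gives
\begin{equation}\label{driver}
r(x,\pi)-\pi u=\pi\big(f-g,\ \lambda+\gamma g(g-f)\big).
\end{equation}
So \eqref{semi} reads $\A u-\pi^*u+r(x,\pi^*)=0$, $u(T,\cdot)=\psi$. It\^o's formula for $e^{-\int_t^s\pi^*}u(s,X_s)$ shows that $u=(g^{\pi^*},h^{\pi^*})$. Now (i) applies.
\end{proof}

The next theorem contains Theorem 3.2 of \cite{DZ}, which is its existence part for $\kappa=\gamma$ and small $T$.

\begin{theorem}\label{thm_exist}
Suppose that $b,\sigma,f$ are bounded. For all $T,\lambda>0$ and $\gamma,\kappa\ge0$, the system \eqref{HJB} has exactly one bounded classical solution.
\end{theorem}

\begin{proof}
{\it Step 1. Truncation.} Let $M=\|f\|_\infty$ and $N\ge M$. Regard the nonlinear term of \eqref{semi} as a function of $(x,g,h)$. In it, replace $g$ everywhere by its projection $\bar g$ onto $[-N,N]$, and replace the exponential by its minimum with $N$, which we call $p$. The resulting function $F_N(x,g,h)$ is bounded and Lipschitz. By Picard iteration (Lemma \ref{lem}), the system
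$$
\A u+F_N(x,u)=0,\qquad u(T,\cdot)=(f,\ f-\kappa f^2)
$$
has exactly one bounded classical solution $u=(g,h)$. Any two bounded classical solutions of \eqref{semi} solve this system for large $N$, which proves uniqueness. It remains to show that the truncations are inactive for large $N$.

{\it Step 2. Bound on $g$.} On $\{g>M\}$ we have $\A g=p(\bar g-f)\ge0$. The first time $\rho\ge t$ at which $g(\rho,X_\rho)\le M$ is at most $T$, so It\^o's formula gives $g(t,x)\le\E_{t,x}[g(\rho,X_\rho)]\le M$. In the same way $g\ge-M$. Thus $\bar g=g$. With $V=h+\kappa g^2$ and $Z=\sigma^T\partial_xg$, we now have
$$
\A V=-\lambda p+\kappa|Z|^2,\qquad \A g=p(g-f),\qquad p=N\wedge e^{-D/\lambda}.
$$

{\it Step 3. Bound on the intensity.} Mollify $f$ to obtain a smooth $\tilde f$ with bounded derivatives such that $|\tilde f|\le M$ and $\kappa(f-\tilde f)^2\le\lambda$. Put $\tilde Z=\sigma^T\partial_x\tilde f$ and $w=V-2\kappa(g-\tilde f)^2$. By \eqref{square},
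\begin{equation}\label{Aw}
\A w=-p\big[\lambda+4\kappa(g-\tilde f)(g-f)\big]+\kappa\big[|Z|^2-2|Z-\tilde Z|^2\big]+4\kappa(g-\tilde f)\mathcal L\tilde f .
\end{equation}
The first bracket is non-negative because $4(g-\tilde f)(g-f)\ge-(f-\tilde f)^2$. The second is at most $2|\tilde Z|^2$. Hence
$$
\A w\le K:=2\kappa\|\tilde Z\|_\infty^2+8\kappa M\|\mathcal L\tilde f\|_\infty ,
$$
and $K$ does not depend on $N$. Since $w$ is bounded and $w(T,\cdot)\ge-M-2\lambda$, It\^o's formula gives $V\ge w\ge-M-2\lambda-KT$. As $-D\le M-V$, we conclude that
\begin{equation}\label{N0}
e^{-D/\lambda}\le N_0:=\exp\Big(2+\frac{2M+KT}{\lambda}\Big).
\end{equation}
For $N\ge\max\{M,N_0\}$ we therefore have $p=e^{-D/\lambda}$, and $(V,g)$ solves \eqref{HJB}.
\end{proof}

\begin{remark}
Absorbing a quadratic gradient term by a convex function of an unknown is an old device for quadratic systems; see Bensoussan and Frehse \cite{BF} and Xing and \v Zitkovi\'c \cite{XZ}. In Step 3, centering the square near $f$ also gives the term containing $p$ the right sign.
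\end{remark}

\section{Extended HJB Equation for Original Problem}

With $\kappa=\gamma/2$, the formal limit of \eqref{HJB} as $\lambda\to0$ found in \cite{DZ} is
\begin{equation}\label{VI}
\left\{
\begin{aligned}
&\min\Big\{-\Big(\A V-\frac\gamma2|\sigma^T\partial_xg|^2\Big),\ D\Big\}=0,\qquad V(T,\cdot)=g(T,\cdot)=f,\\
&\A g=0\ \text{ on }\CC:=\{D>0\},\qquad g=f\ \text{ on }\{D=0\}.
\end{aligned}
\right.
\end{equation}
A \emph{cylinder at $(t,x)$} is a set $Q=[t,t+\delta]\times\{y:|y-x|\le\delta\}$ with $0<\delta<T-t$. We call $(t,x)$ an \emph{interior point} if some such cylinder lies in $\CC$ or in its complement. Throughout this section, $(V,g)$ is a continuous solution of \eqref{VI} of polynomial growth. This means that $D\ge0$ everywhere and that, at each interior point, $V$ and $g$ are $C^{1,2}$ on a cylinder and the differential relations hold.

Let $\tau_\CC=\inf\{s\ge t:(s,X_s)\notin\CC\}$ and $u=(g,V-\frac\gamma2g^2)$. By \eqref{square} we have $\A u=0$ on $\CC$, and clearly $u=\psi$ off $\CC$. Hence $u(t,x)=\E_{t,x}[\psi(X_{\tau_\CC})]$ and $V(t,x)=J(t,x;\tau_\CC)$.

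We use the perturbations of \cite{CL,DZ}. Fix $(t,x)$ with $t<T$ and drop it from the expectations. For $0<\eps<T-t$, set
$$
\theta=\inf\{s\ge t:|X_s-x|\ge\eps\}\wedge(t+\eps),\qquad m=\E[\theta-t],\qquad \varphi_\theta=\varphi(\theta,X_\theta).
$$
Let $\tau^v-t$ be an independent exponential time of rate $v\ge0$. The rule $\tau^{\eps,v}_\CC$ stops at $\tau^v$ if $\tau^v\le\theta$, and otherwise at the first $s\ge\theta$ with $(s,X_s)\notin\CC$. The equilibrium condition at $(t,x)$ is that, for every $v\ge0$,
\begin{equation}\label{eqcond}
\liminf_{\eps\downarrow0}\Delta_\eps\ge0,\qquad \Delta_\eps:=\frac{J(t,x;\tau_\CC)-J(t,x;\tau_\CC^{\eps,v})}{m}.
\end{equation}

Since $\theta-t\le\eps$, we have $P(\tau^v\le\theta)=\E[1-e^{-v(\theta-t)}]=vm+o(m)$. The strong Markov property and the continuity of $\psi$ and $u$ give
$$
\E\big[\psi(X_{\tau_\CC^{\eps,v}})\big]=\E[u_\theta]+\E\big[1_{\{\tau^v\le\theta\}}(\psi(X_{\tau^v})-u_\theta)\big]=\E[u_\theta]+vm(\psi-u)(t,x)+o(m).
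$$
The criterion $J$ is the second component plus $\frac\gamma2$ times the square of the first. Using $\E[g_\theta]\to g(t,x)$ and \eqref{alg}, we obtain
\begin{equation}\label{master}
\Delta_\eps=\frac\gamma2\,\frac{\Var[g_\theta]}{m}-\frac{\E[V_\theta]-V(t,x)}{m}+vD(t,x)+o(1).
\end{equation}
This combines the expansion in \cite[Lemma 3.1]{CL} with the total variance recursion of Basak and Chabakauri \cite{BC}. We also note that, by It\^o's formula,
\begin{equation}\label{dynkin}
\E[\varphi_\theta]=\varphi(t,x)+m\A\varphi(t,x)+o(m)
\end{equation}
whenever $\varphi$ is $C^{1,2}$ on a cylinder at $(t,x)$.

\begin{theorem}\label{thm_int}
The equilibrium condition \eqref{eqcond} holds at every interior point.
\end{theorem}

\begin{proof}
Applying \eqref{dynkin} to $g-g(t,x)$ and to its square gives $\Var[g_\theta]=m|\sigma^T\partial_xg|^2+o(m)$. Applying it to $V$ and using \eqref{master}, we get
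$$
\lim_{\eps\downarrow0}\Delta_\eps=-\Big(\A V-\frac\gamma2|\sigma^T\partial_xg|^2\Big)(t,x)+vD(t,x).
$$
Both terms are non-negative by \eqref{VI}.
\end{proof}

\begin{theorem}\label{thm_bdry}
Let $d=1$, $t<T$ and $(t,x)\notin\CC$. Suppose that, for some cylinder $Q$ at $(t,x)$, $V$ is $C^1$ on $Q$ and $\partial_tg$ is bounded on $Q\cap\CC$. Suppose also that the one-sided limits $\partial_{xx}V(t,x\pm)$ and $a_\pm:=\partial_xg(t,x\pm)$ exist and are finite. Then \eqref{eqcond} holds at $(t,x)$ if and only if
\begin{equation}\label{bdry}
\A V(t,x+)+\A V(t,x-)\le\gamma\sigma^2(t,x)\Big(\frac{a_++a_-}{2}\Big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\xi=X_\theta-x$, so that $|\xi|\le\eps$. Functions without arguments are evaluated at $(t,x)$. By \eqref{dynkin},
$$
\E[\xi]=bm+o(m),\qquad \E[\xi^2]=\sigma^2m+o(m).
$$
Thus $m=O(\eps^2)$. It follows that $\E[\xi/\eps]\to0$ and $P(|\xi|<\eps)\le P(\theta-t=\eps)\le m/\eps\to0$. Therefore
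\begin{equation}\label{coin}
P(\xi=\eps)\to\tfrac12,\qquad P(\xi=-\eps)\to\tfrac12,\qquad \eps^2=\sigma^2m+o(m).
\end{equation}

On $Q$, the continuous function $s\mapsto g(s,y)-f(y)$ has a uniformly bounded derivative wherever it is non-zero, since such points lie in $\CC$. So $g$ is Lipschitz in time on $Q$. Expand first from $(t,x)$ to $(t,X_\theta)$, and then from $(t,X_\theta)$ to $(\theta,X_\theta)$. With $\pm$ the sign of $\xi$, and with remainders uniform over paths,
\begin{align*}
V_\theta-V&=\xi\partial_xV+\tfrac12\xi^2\partial_{xx}V(t,x\pm)+o(\eps^2)+(\theta-t)\big(\partial_tV+o(1)\big),\\
g_\theta-g&=a_\pm\xi+o(\eps)+O(\theta-t).
\end{align*}
The last term is $o(\eps)$ in $L^2$, because $\E[(\theta-t)^2]\le\eps m$. Now \eqref{coin} gives
$$
\frac{\E[V_\theta]-V}{m}\to\frac{\A V(t,x+)+\A V(t,x-)}{2},\qquad \frac{\Var[g_\theta]}{m}\to\sigma^2\Big(\frac{a_++a_-}{2}\Big)^2 .
$$
The last factor is the variance of a fair choice between $a_+$ and $-a_-$. Since $D(t,x)=0$, the claim follows from \eqref{master}.
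\end{proof}

\begin{remark}
Theorem 4.2 of \cite{DZ} is the sufficiency of \eqref{bdry}. Its hypotheses imply ours: $V$ is assumed $C^1$, the derivatives of $g$ have polynomial growth, and the one-sided limits occur in \eqref{bdry} itself. Its further assumption that the free boundary is Lipschitz is not needed.
\end{remark}

\section{Further Discussions}

\subsection{Coefficient of the Gradient Term}\label{sub_coef}

Theorem \ref{thm_ver}(ii) fails for $\kappa=\gamma$. Take $d=1$, $b=0$, $\sigma=1$, $f(x)=x$ and $\lambda=\gamma>0$. Then $V=g=x$ solves \eqref{HJB} with $\kappa=\gamma$, and the associated intensity is $\pi\equiv1$. Under this strategy the stopping time is independent of $W$, and its mean distance from $t$ is $\ell=1-e^{-(T-t)}$. So the mean reward is $x$, the variance is $\ell$, and the entropy reward is $\lambda\ell$. Hence $D[V^\pi,g^\pi]=\gamma\ell/2>0$ for $t<T$, and $\pi\equiv1$ is not an equilibrium by Theorem \ref{thm_ver}(i).

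In \eqref{VI}, the value $\gamma/2$ is what gives the identity $V=J(\cdot\,;\tau_\CC)$, on which Section 4 of \cite{DZ} also rests. It is the value used in the infinite horizon example of \cite[Section 5.1]{DZ} and in \cite[Section 5.2]{LY}.

\subsection{Uniqueness of the Equilibrium}\label{sub_uniq}

For bounded data, the equivalence in Theorem \ref{thm_ver} can be stated in terms of the solution of \eqref{HJB} alone.

\begin{corollary}
Let $b,\sigma,f$ be bounded, and let $(V,g)$ be the bounded classical solution of \eqref{HJB} with $\kappa=\gamma/2$. A strategy is an equilibrium if and only if it equals $\exp(-D[V,g]/\lambda)$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm_ver}(ii). Conversely, let $\pi$ be an equilibrium and $u^\pi=(g^\pi,h^\pi)$. By \eqref{R}, $u^\pi$ is continuous with polynomial growth, and $|g^\pi|\le M$. The Markov property gives
$$
\E_{t,x}[R_t\mid\mathcal F_s]=\int_t^se^{-\int_t^q\pi}r(X_q,\pi_q)dq+e^{-\int_t^s\pi}u^\pi(s,X_s).
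$$
By martingale representation, $u^\pi(s,X_s)$ is thus an It\^o process with drift $\pi u^\pi-r(X_s,\pi)$. By Theorem \ref{thm_ver}(i) and \eqref{driver}, this drift equals
$$
-\pi\big(f-g^\pi,\ \lambda+\gamma g^\pi(g^\pi-f)\big).
$$
Let $Z$ be the diffusion coefficient of $g^\pi(s,X_s)$ and let $w=V^\pi-2\kappa(g^\pi-\tilde f)^2$. By It\^o's formula, the drift of $w(s,X_s)$ is the right side of \eqref{Aw} with $(p,g)=(\pi,g^\pi)$, so it is at most $K$. As $w$ has polynomial growth, the derivation of \eqref{N0} applies and gives $\pi\le N_0$.

Then $u^\pi$ is bounded. Taking expectations, we see that it solves the integral equation \eqref{mild} with $F=F_N$ and $u_T=\psi$ for large $N$. So does the solution of \eqref{semi}, and the two coincide by Lemma \ref{lem}.
\end{proof}

\section{Conclusions}

In the unknowns $(g,V-\kappa g^2)$, the regularized extended HJB system of \cite{DZ} has no gradient nonlinearity. For bounded data this gives existence and uniqueness on every finite horizon by Picard iteration and the maximum principle. With $\kappa=\gamma/2$, the equilibrium conditions follow from a pathwise differential equation and from the expansion \eqref{master}. As in \cite{DZ}, a solution of \eqref{VI} is assumed in Section 4, and the convergence of \eqref{HJB} to \eqref{VI} is not proved.

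\begin{thebibliography}{99}

\bibitem{BC} S.~Basak and G.~Chabakauri, \emph{Dynamic mean-variance asset allocation}, Review of Financial Studies, 23 (2010), pp.~2970--3016.

\bibitem{BF} A.~Bensoussan and J.~Frehse, \emph{Smooth solutions of systems of quasilinear parabolic equations}, ESAIM: Control, Optimisation and Calculus of Variations, 8 (2002), pp.~169--193.

\bibitem{BKM} T.~Bj\"ork, M.~Khapko, and A.~Murgoci, \emph{Time-Inconsistent Control Theory with Finance Applications}, Springer, 2021.

\bibitem{CL} S.~Christensen and K.~Lindensj\"o, \emph{On time-inconsistent stopping problems and mixed strategy stopping times}, Stochastic Processes and their Applications, 130 (2020), pp.~2886--2917. Numbering as in arXiv:1804.07018.

\bibitem{Dong} Y.~Dong, \emph{Randomized optimal stopping problem in continuous time and reinforcement learning algorithm}, SIAM Journal on Control and Optimization, 62 (2024), pp.~1590--1614.

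\bibitem{DZ} Y.~Dong and H.~Zheng, \emph{Extended HJB equation for mean-variance stopping problem: Vanishing regularization method}, arXiv:2510.24128, 2025.

\bibitem{KP} N.~V. Krylov and E.~Priola, \emph{Elliptic and parabolic second-order PDEs with growing coefficients}, Communications in Partial Differential Equations, 35 (2010), pp.~1--22. Numbering as in arXiv:0806.3100.

\bibitem{LY} X.~Luo and X.~Yu, \emph{Local $W^{2,1}_p$ convergence of penalization for time-inconsistent stopping problems}, arXiv:2610.06997, 2026.

\bibitem{Strotz} R.~H. Strotz, \emph{Myopia and inconsistency in dynamic utility maximization}, Review of Economic Studies, 23 (1955), pp.~165--180.

\bibitem{WYZZ} Z.~Wang, X.~Yu, J.~Zhang, and Z.~Zhou, \emph{Equilibrium under time-inconsistency: A new existence theory by vanishing entropy regularization}, arXiv:2603.10321, 2026.

\bibitem{XZ} H.~Xing and G.~\v Zitkovi\'c, \emph{A class of globally solvable Markovian quadratic BSDE systems and applications}, Annals of Probability, 46 (2018), pp.~491--550.

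\end{thebibliography}

\appendix
\section{A Standard Lemma}

Let $b$ and $\sigma$ be bounded and satisfy Assumption \ref{ass}. We quote the following linear result from Krylov and Priola \cite[Theorem 2.8, Remark 2.9 and Corollary 3.6]{KP}.

\begin{quote}
(S) If $\phi$ is bounded, continuous, and Lipschitz in $x$ uniformly in $t$, then $\A U+\phi=0$, $U(T,\cdot)=0$ has a bounded classical solution.
\end{quote}

\noindent In \cite{KP} the equation holds in time-integrated form, with $U,\partial_xU,\partial_{xx}U$ bounded and continuous. The continuity of $b,\sigma,\phi$ then makes $\partial_tU$ continuous. By It\^o's formula, $U(t,x)=\E_{t,x}\int_t^T\phi(s,X_s)ds$.

The following lemma is well known. We include its proof for completeness.

\begin{lemma}\label{lem}
Let $u_T:\R^d\to\R^2$ and $F:\R^d\times\R^2\to\R^2$ be bounded and Lipschitz. The equation
\begin{equation}\label{mild}
u(t,x)=\E_{t,x}\Big[u_T(X_T)+\int_t^TF(X_s,u(s,X_s))ds\Big]
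\end{equation}
has exactly one bounded continuous solution. It is the only bounded classical solution of $\A u+F(x,u)=0$, $u(T,\cdot)=u_T$.
\end{lemma}

\begin{proof}
Let $L\ge1$ be a Lipschitz constant of $u_T$ and $F$, and put $\Lambda=C_0L$. The right side of \eqref{mild} defines a map $\Gamma$ on bounded continuous functions. In the norm $\sup e^{-2\Lambda(T-t)}|u(t,x)|$, it is a contraction with constant $L/(2\Lambda)\le\frac12$. If $u(s,\cdot)$ has Lipschitz constant $\Lambda e^{2\Lambda(T-s)}$ for each $s$, then by \eqref{flow} that of $\Gamma u(t,\cdot)$ is at most
$$
\Lambda+\Lambda\int_t^T2\Lambda e^{2\Lambda(T-s)}ds=\Lambda e^{2\Lambda(T-t)} .
$$
Iterating from $0$, we see that the unique fixed point $u$ is Lipschitz in $x$ uniformly in $t$. So is $\phi:=F(x,u)$. By \eqref{mild}, the Markov property and Fubini's theorem,
$$
(T-t)u(t,x)=\E_{t,x}\int_t^T\big(u+(T-s)\phi\big)(s,X_s)\,ds .
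$$
Applying (S) to each component shows that $(T-t)u$ is $C^{1,2}$ for $t<T$, with $\A[(T-t)u]=-u-(T-t)\phi$. That is, $\A u+\phi=0$. Conversely, every bounded classical solution satisfies \eqref{mild} by It\^o's formula.
\end{proof}

\end{document}
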